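\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\K}{\mathcal K}

\title{A Sharp Threshold for Approximate Trace Reconstruction\\ in Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trace of a string is obtained by deleting each bit independently with probability $q$. For a uniformly random string of length $n$, constantly many traces give a good approximation in edit distance, while exact reconstruction needs at least $\log^{5/2-o(1)}n$ traces. We ask how many traces it takes to recover most bits \emph{at their correct positions}. For every fixed $q\in(0,1)$, we show that there is an all-or-nothing transition at
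\[
T^\star=\frac{2q}{1-q}\,\ln n\,\log_2 n .
\]
From $(1+\delta)T^\star$ traces, a polynomial-time algorithm achieves Hamming distance $o(n)$. From $(1-\delta)T^\star$ traces, every algorithm has Hamming distance $n/2-o(n)$. The constant is determined by runs of length $\frac12\log_2n$. To show that no other obstacle matters, we prove that one trace distinguishes any given word from all but subexponentially many others.
\end{abstract}

\section{Introduction}

The deletion channel removes each bit of a string $X\in\{0,1\}^n$ independently with probability $q$ and concatenates the rest into a \emph{trace}. Trace reconstruction asks for $X$, given independent traces~\cite{BKKM}. Davies, R\'acz, Rashtchian, and Schiffer~\cite{DRRS} proposed asking only for a nearby string. They mainly considered edit distance, and the later literature has followed them. They also observed that Hamming distance behaves differently: misjudging a single run length shifts everything after it. In this way they showed that Hamming distance $n/4-1$ requires $\Omega(n)$ traces in the worst case.

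Their example has runs of linear length, which raises a question. \emph{How many traces are needed to approximate a typical string in Hamming distance?} This is the guarantee one needs in order to look up a bit by its index. The task lies between edit-distance approximation and exact reconstruction. An algorithm may give up on the contents of a difficult region, but it must find the exact length of essentially every such region. We determine the number of traces that this takes, including the leading constant.

\subsection{Related work}

For random strings, Chase and Peres~\cite{CP} achieve edit distance $\varepsilon n$ with a number of traces independent of $n$. Chen, De, Lee, Servedio, and Sinha~\cite{CDL22} give nearly matching bounds on the error when traces are few. Neither result controls Hamming distance.

As far as we know, the only previous upper bounds for our problem come from exact reconstruction. Following~\cite{PZ,HPPZ}, Rubinstein~\cite{Rub} reconstructs a random string from $\exp(\widetilde O(\log^{1/5}n))$ traces. McGregor, Price, and Vorotnikova~\cite{MPV} used runs to show that exact reconstruction needs $\Omega(\log^2n)$ traces. Holden and Lyons~\cite{HL} and Chase~\cite{Cha} raised this to $\log^{5/2-o(1)}n$. In the worst case, Burudgunte, Valiant, and Wang~\cite{BVW} recently proved a quasipolynomial upper bound, and the preprint~\cite{OAI} gives a lower bound of $n^{\Omega(\log\log n)}$. By the transfer argument of~\cite{MPV,HL}, the latter rules out exact reconstruction of random strings from any polylogarithmic number of traces.

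\paragraph{Ideas taken from earlier work.}
Estimating lengths by averaging between aligned points is the method of~\cite{DRRS}. Our lower bound uses their decomposition of two trace laws into a common part and a remainder. Coarse-to-fine alignment appears in~\cite{PZ,HPPZ,CP}, analytic continuation in the deletion probability in~\cite{CDL21}, and the generating function substitution in~\cite{DOS,NP}. Splitting a trace into independent traces, and multiplying statistics to pass to a larger scale, are ideas of~\cite{BVW}. Lemma~\ref{lem:templates}(b) is a form of the test that Jeong and Pernice~\cite{JP} use to show that uniformly random codes have positive rate.

\subsection{Our results}

Fix $q\in(0,1)$ and put $p=1-q$. We write $\log$ for the base $2$ logarithm, and set
\[
L=\log n,\qquad T^\star=\frac{2q}{p}\,L\ln n .
\]
The string $X$ is uniform on $\{0,1\}^n$. \emph{With high probability} means with probability $1-o(1)$ over $X$ and the traces. Table~\ref{tab} compares the three objectives.

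\subsubsection*{An algorithm above the threshold}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there are $c>0$ and a polynomial-time algorithm with the following property. Given at least $(1+\delta)T^\star$ traces of $X$, it outputs $\widehat X\in\{0,1,?\}^n$ such that, with high probability, $\widehat X_i\in\{X_i,?\}$ for all $i$ and at most $n/(\log n)^c$ symbols are $?$.
\end{theorem}

The constant in Theorem~\ref{thm:upper} rests on a statement about arbitrary words.

\begin{theorem}\label{thm:few}
Fix $\eta,A>0$ and let $W$ be large. For every word $v$ of any length, all but at most $2^{\eta W}$ words $u\in\{0,1\}^W$ have trace law at total variation distance at least $1-W^{-A}$ from that of $v$.
\end{theorem}

\begin{table}[t]\centering\small
\caption{Number of traces for a uniformly random string and fixed $q$.}\label{tab}
\begin{tabular}{lll}\toprule
Objective & Traces & Reference\\\midrule
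Edit distance $\varepsilon n$ & $O_{q,\varepsilon}(1)$ & \cite{CP}\\
Hamming distance $\varepsilon n$, any fixed $\varepsilon\in(0,\frac12)$ & $(1+o(1))T^\star$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Exact reconstruction & $(\log n)^{\omega(1)}$ & \cite{OAI} with \cite{HL}\\\bottomrule
\end{tabular}
\end{table}

\subsubsection*{A lower bound below the threshold}

\begin{theorem}\label{thm:lower}
Fix $\delta>0$. If $\widehat X\in\{0,1\}^n$ is computed from at most $(1-\delta)T^\star$ traces of $X$, then the Hamming distance between $\widehat X$ and $X$, divided by $n$, converges to $1/2$ in probability.
\end{theorem}

\subsection{Technical overview}

A stretch of length $\ell$ leaves $\Bin(\ell,p)$ bits in each trace. Averaging over $T$ traces gives the wrong length with probability about $e^{-Tp/(8q\ell)}$. There are about $n2^{-\ell}$ runs of length $\ell$, and
\begin{equation}\label{eq:amgm}
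\max_{\ell>0}\ n\,2^{-\kappa\ell}e^{-Tp/(8q\ell)}=n^{1-\sqrt{\kappa T/T^\star}}\qquad(\kappa>0)
\end{equation}
by the AM--GM inequality. Taking $\kappa=1$ suggests the threshold.

The algorithm finds \emph{landmarks}: places in $X$ that can be recognized in almost every trace. It reads a short word after each landmark and measures the distances between landmarks by averaging. Recognition is slightly biased, so we use the word to calibrate the bias to within $o(1)$ of a position.

To match \eqref{eq:amgm}, a stretch of length $\ell$ without landmarks must be almost as rare as a run. A block fails to give a landmark when its traces resemble those of an earlier block, and Theorem~\ref{thm:few} says that very few blocks do. We prove that theorem by two inductions on scale. In each step the distinguishing advantage is roughly squared, while the scale is raised to a power greater than $2$. The first induction reaches an inverse polynomial advantage whose exponent does not depend on $p$. The second spends a bounded number of trace splittings to bring the advantage close to $1$.

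\paragraph{Lower bound.}
Below the threshold, polynomially many runs have undetermined length. Permuting these lengths gives an equally plausible string, in which almost every bit has moved.

\subsection{Preliminaries}

We write $x[i..j]$ for a substring. Finite words are extended by infinitely many zeros; this corresponds to extending their traces by zeros. Constants may depend on all fixed parameters unless called absolute. We omit roundings that do not matter.

We use Chernoff bounds and three other standard facts.
\begin{itemize}
\item (Bernstein, Freedman.) A martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, ever reaches $\pm t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$.
\item (McDiarmid.) If each of $w$ independent variables affects $D$ by at most $2$, then $\P(|D-\E D|\ge t)\le2e^{-t^2/(2w)}$.
\item (John.) Every norm on a $d$-dimensional space is within a factor $\sqrt d$ of a Euclidean norm.
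\end{itemize}

\section{Warm-up: Reading a short prefix}

We will often see traces that start at a random, unknown position. The next lemma recovers the law of the source bits that follow this position.

\begin{lemma}\label{lem:prefix}
There are $C,c>0$, depending only on $p$, with the following property. Let $\xi,\xi'$ be random infinite strings and let $1\le k\le m/4$. If the laws of the first $m$ bits of their traces are within $2^{-m}$ in $\ell^1$, then the laws of $\xi[1..k]$ and $\xi'[1..k]$ are within $C^ke^{-cm}$.
\end{lemma}

\begin{proof}
Fix $v\in\{0,1\}^k$. At deletion probability $\zeta$, a trace of $\xi$ begins with $v$ with probability
\[
f(\zeta)=(1-\zeta)^k\sum_{d\ge0}c_d\zeta^d,\qquad 0\le c_d\le\binom{d+k-1}{k-1},\quad c_0=\P(\xi[1..k]=v).
\]
So $f$ is analytic and $|f|\le(8/p)^k$ for $|\zeta|\le1-p/4$. Define $g$ in the same way from $\xi'$.

For $\zeta\in[q,1-p/2]$, we can simulate deletion probability $\zeta$ by keeping each trace bit with probability $(1-\zeta)/p\ge1/2$. The first $k$ kept bits lie among the first $m$, except with probability $e^{-m/8}$. Hence $|f-g|\le3e^{-m/8}$ on this segment. Let $\theta>0$ be its harmonic measure, seen from $0$, in the slit disc. The two-constants theorem gives
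$|f(0)-g(0)|\le(3e^{-m/8})^\theta(2(8/p)^k)^{1-\theta}$. Now sum over $v$.
\end{proof}

\section{Few words have similar traces}

This section proves Theorem~\ref{thm:few}, and its notation is local. The retention probability $p$ may be any constant in $(0,1)$. Fix $\eta>0$. \emph{Few} words of length $M$ means at most $2^{(\eta+o(1))M}$. A quantity is \emph{negligible} if it is smaller than every inverse power of the current scale. Norms are $\ell^1$ unless stated otherwise, and a \emph{test} is a function with values in $[-1,1]$.

\subsection{Smoothing}

Fix an integer $b\ge1$. A \emph{random skip of width $H$} discards $J$ trace bits, where $J$ is a sum of $b$ independent uniform elements of $\{0,\dots,H-1\}$. Let $\gamma$ be the law of the source position of the $J$th survivor. Its generating function is
\[
\sum_g\gamma(g)w^g=\Gamma(z):=\Big(\frac{1-z^H}{H(1-z)}\Big)^b,\qquad\text{where } z=\frac{pw}{1-qw}.
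\]
For a sequence of vectors $v_s$, write $\bar v_s=\sum_g\gamma(g)v_{s+g}$.

\begin{lemma}\label{lem:smooth}
Suppose that $\|v_s\|\le1$ for all $s$. Let $I$ be an interval and $h\ge1$ an integer. Then all $\bar v_s$ with $s\in I$ lie within $(4h/H)^b$ of one subspace of dimension at most $b\lceil|I|/h\rceil$.
\end{lemma}

\begin{proof}
Since $1-z=(1-w)/(1-qw)$, we have $(1-w)^b\Gamma(z)=((1-qw)(1-z^H)/H)^b$. The coefficients of this series in $w$ have norm at most $(4/H)^b$, which therefore bounds the $b$th differences of $\bar v$. On each subinterval of length $h$, use the first $b$ terms of Newton's forward difference formula.
\end{proof}

\subsection{Counting subwords}

Extend $x\in\{0,1\}^M$ by zeros on both sides. For $s\in\mathbb Z$, let $R_s$ be the law of the first $m$ survivors after position $s$, minus the point mass at $0^m$. Put $S_m(x)=\sum_sR_s$. The terms vanish for $s\ge M$ and decay exponentially as $s\to-\infty$.

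\begin{prop}\label{prop:absolute}
There is an absolute constant $a_0$ such that, for every $p$ and $\eta$, and with $m=M^{0.8}$, each ball of radius $M^{-a_0}$ contains $S_m(x)$ for only few $x\in\{0,1\}^M$.
\end{prop}

The proof needs products of statistics taken at two well separated places. For a function $A$ of finitely many bits, let $h_A(s)$ be the mean of $A$ on the survivors after position $s$.

\begin{lemma}\label{lem:product}
Let $m=M^{0.8}$, $H=M^{0.95}$ and $M/2\le d\le3M^{1.8}$. Let $A,A'$ be tests on $m$ bits that vanish at $0^m$. There is a function $\Phi$ of $M^2$ bits, bounded by $O(1)$ and vanishing at the zero word, such that for every source string and every $s$,
\[
h_\Phi(s)=h_A(s)\,\bar h_{A'}(s+d)+O(M^{2-b/20}).
\]
\end{lemma}

\begin{proof}
Take $s=0$. For a function $\Psi$ of $\ell$ bits, a source $y$, and complex $r$ with $|1-r|<1$, define
\[
\E^y_r[\Psi]=\sum_{0<i_1<\dots<i_\ell}r^\ell(1-r)^{i_\ell-\ell}\,\Psi(y_{i_1},\dots,y_{i_\ell}).
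\]
This continues analytically the mean at retention probability $r$. It is at most $(|r|/(1-|1-r|))^\ell\sup|\Psi|$ in modulus. We omit $y$ when it is the given source. Let $\sigma_\ell$ be the position of the $\ell$th survivor. Put $r(z)=p+qz$, so that $w=z/r(z)$ and $1-qw=p/r(z)$. Comparing terms gives, for $|w|=1$,
\begin{equation}\label{eq:tilt}
\E_p[\Psi\,w^{\sigma_\ell}]=z^\ell\,\E_{p/r(z)}[\Psi].
\end{equation}

Let $\mu=M^{0.9}$, $\ell_0=\lfloor pd\rfloor$, $\omega(z)=w^dz^{-\ell_0}$ and $A_z(y)=\E^y_{r(z)}[A]$. On the disc $|z-1|\le1/\mu$ we have $A_z=O(1)$, because $m\le\mu$. We also have $\omega=O(1)$ there, because $\ln\omega=O(|z-1|+d|z-1|^2)$. Let $T_z(y)$ be the Taylor polynomial of degree $b-1$ of $\omega(z)A_z(y)$ at $z=1$. Its $i$th coefficient is $O(\mu^i)$ and depends only on the first $m+i$ bits of $y$. Define
\[
\sum_\ell C_\ell(y)z^\ell=\Gamma(z)z^{\ell_0}T_z(y),\qquad
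\Phi(y)=\sum_\ell C_\ell(y)\,A'(y[\ell+1..\ell+m]).
\]
Only indices $m+b\le\ell\le M^2-m$ occur. The coefficients of $(1-z)^i\Gamma(z)$ have norm at most $(2/H)^i$, so $\Phi=O(1)$.

By the Markov property, $h_\Phi(0)=\sum_g\kappa(g)h_{A'}(g)$, where $\kappa(g)=\sum_\ell\E_p[C_\ell\mathbf 1\{\sigma_\ell=g\}]$. By \eqref{eq:tilt}, the generating function of $\kappa(g)-h_A(0)\gamma(g-d)$ is $\Gamma(z)z^{\ell_0}e(z)$, where
\[
e(z)=\E_{p/r(z)}[T_z]-h_A(0)\,\omega(z).
\]
For real $z$ slightly below $1$, thinning by $p/r(z)$ and then by $r(z)$ is thinning by $p$. Thus $\E_{p/r(z)}[A_z]=h_A(0)$ for such $z$, and $e$ vanishes to order $b$ at $1$. Since $e$ is analytic and $O(1)$ on the disc, it is $O((\mu|z-1|)^b)$ there.

Now let $|w|=1$, so that $|z|\le1$. We have $z^{\ell_0}e(z)=O((\mu|z-1|)^b)$ inside the disc. The same holds outside it, since $z^{\ell_0}e(z)=\E_p[T_zw^{\sigma_{\ell_0}}]-h_A(0)w^d$. Also $|\Gamma(z)|\le(2/(H|z-1|))^b$. Hence the generating function is $O((\mu/H)^b)=O(M^{-b/20})$ on the unit circle, and so is each coefficient. The terms with $g>M^2$ have negligible sum, which proves the lemma.
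\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:absolute}]
Let $\mathsf A(a)$ be the assertion with radius $M^{-a}$.

\emph{Some $\mathsf A(a)$ holds.} Let $k=(2/\eta)\log M$. Start $x$ at a uniform position in $[-M,M)$, and apply Lemma~\ref{lem:prefix} with a large multiple of $k$ trace bits. If $a=a(p,\eta)$ is large, then for two words in the same ball the laws of the next $k$ source bits differ by less than $1/(2M)$. So they are equal. All these words are then concatenations of blocks from one set of $2M$ words of length $k$. This leaves at most $(2M)^{\lceil M/k\rceil}\le2^{\eta M}$ words.

It remains to show that $\mathsf A(a)$ implies $\mathsf A(a')$ with $a'=0.8(a+C_0)$, for an absolute constant $C_0$. Iterating then gives $a_0=4C_0+1$.

Let $M'=M^{2.5}$ and $\tau=(M')^{-a'}$. Suppose that $x,x'\in\{0,1\}^{M'}$ satisfy $\|S_{M^2}(x)-S_{M^2}(x')\|\le2\tau$. We will describe $x$, given $x'$, using $(\eta+o(1))M'$ bits. Take $m$ and $H$ as in Lemma~\ref{lem:product}, and choose $b$ with $M^{-b/20}\le\tau$. Below, every exponent $O(1)$ is absolute.

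\emph{Two operators of low rank.} Let $B=M^{0.8}$. For the word $x$ define
\[
f_s=\sum_{i=0}^{M-1}\bar R_{s+i},\qquad F_s=(f_{s+2Mt})_{0\le t<B},\qquad \Sigma=\sum_{s\in\mathbb Z}F_s\otimes F_s ,
\]
and define $\Sigma'$ from $x'$. Terms with $s\notin[-2M',M']$ have negligible sum. The vectors $R_s$ of both words span a space of dimension $O(M')$. Give it the Euclidean norm from John's theorem. Every unit functional on it extends to $M^{O(1)}$ times a test. We may take this test to vanish at $0^m$, since the $R_s$ have total mass zero.

Each off-diagonal block of $\Sigma$, or its transpose, is a combination of the sums $\sum_sR_s\otimes\bar R_{s+d}$ with total weight $M^2$. All but negligible weight is on $M/2\le d\le3M^{1.8}$. Summing Lemma~\ref{lem:product} over $s$ shows that the off-diagonal blocks of $\Sigma$ and $\Sigma'$ agree to within $M^{O(1)}\tau$. The diagonal blocks of $\Sigma$ are all equal, as are those of $\Sigma'$. So, for a symmetric operator $D$,
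\[
\|\Sigma-\Sigma'-I_B\otimes D\|_{\rm op}\le M^{O(1)}\tau .
\]

By Lemma~\ref{lem:smooth} with $h=M^{0.9}$, the vectors $F_s(x')$ lie within $M^{O(1)}\tau$ of a subspace $U$ of dimension $O(M^{1.6})$, which depends only on $x'$. The analogous statement holds for $x$. Hence $I_B\otimes D$ is within $M^{O(1)}\tau$ of an operator of rank $O(M^{1.6})$. Each eigenvalue of $D$ is repeated $B$ times in it. So all but $O(M^{0.8})$ eigenvalues of $D$ are at most $M^{O(1)}\tau$ in modulus. Let $V$ be spanned by the exceptional eigenvectors. With $\Pi$ denoting orthogonal projection,
\[
F_s\otimes F_s\preceq\Sigma\preceq M^{O(1)}\big(\Pi_U+\Pi_{V^B}+\tau I\big).
\]
Recall that $FF^{\mathsf T}\preceq QQ^{\mathsf T}$ implies $F=Qy$ for some $y$ of Euclidean norm at most $1$. Therefore $F_s(x)$ is within $M^{O(1)}\sqrt\tau$ of $u_s+e_s$, where $u_s\in U$ and $e_s\in V^B$ have norm $M^{O(1)}$.

\emph{The description.} Cut $x$ into $M^{1.5}$ cells of length $M$, and associate $f_s$ with the cell $x[s+1..s+M]$. The cells form $O(M^{0.7})$ groups, each corresponding to one vector $F_s$. Let $e^{(c)}\in V$ be the component of $e_s$ that belongs to cell $c$. Among the $e^{(c)}$, choose a basis of their span with maximal volume. By Cramer's rule, every $e^{(c)}$ has coefficients in $[-1,1]$ in this basis. Record the following.
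\begin{itemize}
\item All bits within $M^{0.97}$ of a cell boundary.
\item The vector $u_s$ of each group, to precision $\tau$. This takes $O(M^{0.7}M^{1.6}\log M)$ bits.
\item The positions and contents of the $O(M^{0.8})$ basis cells.
\item The coefficients of every cell, to precision $\tau$. This takes $O(M^{1.5}M^{0.8}\log M)$ bits.
\end{itemize}
These are $o(M')$ bits in total. They determine the basis vectors, and then $f_s$ for every cell, to within $M^{O(1)}\sqrt\tau$. Up to negligible error, $f_s-S_m(x[s+1..s+M])$ depends only on the recorded boundary bits. So $S_m$ of every cell is known to within $M^{O(1)}\sqrt\tau=M^{O(1)-a-C_0}$. This is at most $M^{-a}$ if $C_0$ is large. By $\mathsf A(a)$, a further $(\eta+o(1))M$ bits identify each cell.
\end{proof}

\subsection{Splitting a trace}

For $x\in\{0,1\}^W$ put $\Delta=W^{0.501}$. Let $P_{x,s}$ be the law of the first $p(W-3\Delta)$ survivors after position $s$. Let $\K(x)$ be the convex hull of these laws over $0\le s\le\Delta$. The bits that follow $x$ affect these laws only negligibly. Let $\mathsf B(p,a)$ be the assertion that \emph{each ball of radius $W^{-a}$ meets $\K(x)$ for only few $x\in\{0,1\}^W$.}

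\begin{lemma}\label{lem:base}
The assertion $\mathsf B(p,a_0+2)$ holds for every $p$.
\end{lemma}

\begin{proof}
For each word $x$ in question, choose weights $\pi$ such that $\sum_s\pi_sP_{x,s}$ lies in the ball. Group the words by their first and last $W^{0.9}$ bits, and by $\pi$ to precision $W^{-a_0-2}$. There are $2^{o(W)}$ groups. For $x,x'$ in one group and a common $\pi$, the two mixtures are within $O(W^{-a_0-2})$.

Let $m=W^{0.8}$. Count the $m$-bit subwords of the sample that immediately follow some bit of the sample. The expected count vectors for $x$ and $x'$ differ by $\sum_j\omega_j(R_j(x)-R_j(x'))$, where the weights $\omega_j\in[0,1]$ do not depend on the word. For $\Delta<j<W-W^{0.9}$, the weight $\omega_j$ equals $p$ up to negligible error. The other $j$ contribute negligibly, since the ends of the words agree. Hence $\|S_m(x)-S_m(x')\|=O(W^{-a_0-1})$, and Proposition~\ref{prop:absolute} applies to each group.
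\end{proof}

Let $1-p_+=(1-p)^2$. A trace at retention $p_+$ can be \emph{split} into two independent traces at retention $p$. Send each bit to both with probability $p^2/p_+$, and otherwise to one chosen at random.

\begin{lemma}\label{lem:split}
If $\mathsf B(p,a)$ holds with $a>0$, then $\mathsf B(p_+,a/1.1)$ holds. If moreover $a\le0.01$, then at retention $p_+$, for every $x'$ and all but few $x$, the total variation distance between $P_{x,0}$ and $P_{x',0}$ is negligibly close to $1$.
\end{lemma}

\begin{proof}
Put
\[
\sigma=W^{-a},\quad W'=W^{2.2},\quad\Delta'=(W')^{0.501},\quad M=W^{1.11},\quad N=W^{0.1},\quad R=W^{0.65}\log W .
\]
Note that $W\ll\Delta'\ll M$. Let $x,x'\in\{0,1\}^{W'}$, and cut both into cells of length $M$. Remove $5\Delta'$ positions from each end of each cell, and cut the rest into \emph{windows} of length $W$.

A \emph{slot} is a block of $2p_+W$ consecutive bits of a trace at retention $p_+$. We split the slot. In each copy we make an independent random skip of width $W^{0.5}$ and keep the next $p(W-3\Delta)$ bits. Condition on the past, and suppose that the slot begins after source position $s$. Up to negligible error, the two samples are independent with a common law. Call this law $Q_s$ for the source $x$ and $Q'_s$ for the source $x'$.

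\emph{Choosing tests.} Fix a cell. By Lemma~\ref{lem:smooth} with $h=W^{0.49}$ and $b$ large, the laws $Q'_s$ with $s$ in the cell lie within $\sigma W^{-2}$ of a subspace $V_0$ of dimension $O(W^{0.62})$. Scan the windows $u$ of $x$ in this cell from left to right. Suppose that tests $A_1,\dots,A_i$ have been chosen, and let
\[
V=V_0+A_1V_0+\dots+A_iV_0,
\]
where products are pointwise. Call $u$ \emph{new} if $\K(u)$ is at distance more than $\sigma/2$ from $V$. In that case, separation gives a test $A_{i+1}$ that annihilates $V$ and has mean at least $\sigma/2$ throughout $\K(u)$. If $N$ tests are found, stop and call the cell \emph{rich}.

We always have $\dim V=O(W^{0.72})$. So the ball of radius $2$ in $V$ has a $(\sigma/2)$-net of size $2^{o(W)}$. By $\mathsf B(p,a)$, a window that is not new lies in a list of $2^{(\eta+o(1))W}$ words determined by $x'$ and the earlier windows. Suppose that less than a $1/\log W$ fraction of the cells are rich. Then the rich cells, the new windows and the removed ends take $o(W')$ bits to specify. Hence there are only few such $x$. From now on assume that at least $W^{1.09}/\log W$ cells are rich.

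\emph{The statistic.} Let the trace start after a position $s_0\in[0,\Delta']$. Except with negligible probability, its $t$th bit comes from within $\Delta'/2$ of $s_0+t/p_+$ for all $t\le p_+W'$. The conditional statements below hold outside a negligible set of histories.

For each rich cell $(cM,(c+1)M]$, tile the trace indices from $p_+(cM+3\Delta')$ to $p_+((c+1)M-3\Delta')$ by slots, using a fresh uniformly random offset. All these slots begin inside the cell. Give a slot with samples $y,y'$ the score $\sum_{i\le N}A_i(y)A_i(y')$. Add up the scores cell by cell, and \emph{halt} after a cell if the sum has modulus at least $R$. One cell contributes at most $NM/W\le R$ in modulus, so the final sum $Z$ satisfies $|Z|\le2R$.

For the source $x'$, up to negligible error, a score has conditional mean $\sum_iQ'_s(A_i)^2\le N\sigma^2W^{-4}$. Its conditional second moment is $\sum_{i,j}Q'_s(A_iA_j)^2\le N+1$. There are at most $W^{1.2}$ slots, and scores are bounded by $N$. By Freedman's inequality, halting has negligible probability. Also $\E Z=o(\sigma^2)$.

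For the source $x$, the conditional mean is $\sum_iQ_s(A_i)^2\ge0$. It is at least $\sigma^2/5$ if the slot begins in the first $\Delta/2$ positions of a new window. For each new window, the random offset makes some slot do so with probability $\Omega(\Delta/W)$. So each rich cell adds conditional mean at least $\lambda$, for a number $\lambda=\Theta(N\sigma^2\Delta/W)=\Theta(\sigma^2W^{-0.399})$. The total over the rich cells is $\Omega(\sigma^2W^{0.691}/\log W)$, which exceeds $4R\sigma^2W^{0.04}$. Therefore
\[
\E Z\ge4R\sigma^2W^{0.04}\,\P(\text{no halt}),
\]
up to negligible error.

It follows that the test $Z/(4R)+\frac12\mathbf 1\{\text{halt}\}$ has mean at least $4\sigma^2$ on $\K(x)$ and mean $o(\sigma^2)$ on $\K(x')$. These two sets cannot both meet a ball of radius $\sigma^2=(W')^{-a/1.1}$. This proves $\mathsf B(p_+,a/1.1)$.

If $a\le0.01$, the rich cells contain $W^{0.01}$ consecutive groups of $10R/\lambda$ cells each. Within a group the sum moves by at most $4R$. Under $x$, its expected increase is at least $10R$ times the conditional probability of not halting, up to negligible error. So that probability is at most $1/2$ in each group. Thus halting fails with negligible probability under $x$, and occurs with negligible probability under $x'$.
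\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Work with $\eta/2$ in place of $\eta$. Choose $J$ with $(a_0+2)/1.1^J\le0.01$, and then $p_0$ with $(1-p_0)^{2^{J+1}}=q$. This order of choices is possible because $a_0$ is absolute. Start from Lemma~\ref{lem:base} at retention $p_0$ and apply Lemma~\ref{lem:split} $J+1$ times. In the last application use its second assertion, with $x'$ the first $W$ bits of $v$ extended by zeros.
\end{proof}

\section{Approximating a random string in Hamming distance}

\subsection{Templates}

We first turn Theorem~\ref{thm:few} into tests that have exponentially small error and tolerate edits. Let $w=\lceil2r/p\rceil$, $u\in\{0,1\}^r$ and $v\in\{0,1\}^w$. Given $\rho,c>0$, say that a set $E\subseteq\{0,1\}^r$ \emph{separates $u$ from $v$} if each of the following has probability at least $1-e^{-cr}$:
\begin{itemize}
\item every $r$-bit word that begins with the trace of $u$ lies in $E$;
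\item the trace of $v$ has at least $r$ bits, and its first $r$ bits are at edit distance more than $\rho r$ from $E$.
\end{itemize}

\begin{lemma}\label{lem:templates}
For every $\kappa<1$ there are $\rho,c,\kappa_0>0$ such that the following hold for large $r$. Membership in the sets below can be decided in time $2^{O(r)}$.
\begin{enumerate}
\item[(a)] There are sets $E(u,v)$ such that, for every $v$, the set $E(u,v)$ separates $u$ from $v$ for all but a $2^{-\kappa r}$ fraction of the words $u$.
\item[(b)] The same holds with $\kappa_0$ in place of $\kappa$, for sets $E(u)$ that do not depend on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Theorem~\ref{thm:few} with $\eta=(1-\kappa)/6$, $A=4/\eta$ and a large constant $W$. Call two words \emph{distant} if they satisfy its conclusion. For each distant pair fix a set $F$ that contains the trace of the first word and misses that of the second, each with error at most $W^{-A}$.

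Write $u=u_1\cdots u_t$ with blocks of length $W$. A \emph{cut} is a factorization $v_1\cdots v_t$ of a prefix of $v$. There are $\binom{w+t}{t}\le W^{2t}$ cuts. The number of $u$ for which some cut has fewer than $4\eta t$ distant pairs $(u_i,v_i)$ is at most $W^{2t}2^t2^{4\eta r}2^{\eta r}\le2^{6\eta r}$. Discard these words.

Let $E(u,v)$ consist of the words having a prefix $y_1\cdots y_t$ such that, for every cut, fewer than $\eta t$ distant pairs have $y_i\notin F(u_i,v_i)$. The traces of the $u_i$ have this property except with probability $W^{2t}2^tW^{-A\eta t}\le e^{-t}$. With the same error, for every cut, fewer than $\eta t$ distant pairs have the trace of $v_i$ in $F(u_i,v_i)$.

Suppose that the first $r$ bits of the trace of $v$ are within $\eta t$ edits of $E(u,v)$. The alignment gives a cut in which the trace of $v_i$ equals $y_i$ for all but $\eta t$ indices. Then at least $2\eta t$ distant pairs have the trace of $v_i$ in $F(u_i,v_i)$, which we just excluded. So $\rho=\eta/W$ works.

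(b) Take $\eta=1/2$ and $A=16$. Let $P_u$ be the trace law of a block $u\in\{0,1\}^W$, and let $\bar P$ be the average of these laws. Put $F(u)=\{y:P_u(y)>W^8\bar P(y)\}$. Each $y$ lies in $F(u)$ for at most a $W^{-8}$ fraction of blocks. For fixed $y$, let $Z,Z'$ be independent copies of $P_u(y)/\bar P(y)$ with $u$ uniform. Then
\[
\E[Z;Z\le W^8]\le\int_0^{W^8}\P(Z>s)\,ds\le\big(W^8\,\E\min(Z,Z')\big)^{1/2}.
\]
By Theorem~\ref{thm:few}, the average of $\E\min(Z,Z')$ over $y\sim\bar P$ is at most $2W^{-16}$. So the trace of a uniform block $u$ lies in $F(u)$ with probability at least $3/4$.

For $u=u_1\cdots u_t$, let $E(u)$ consist of the words having a prefix $y_1\cdots y_t$ with all $|y_i|\le W$ and with $y_i\in F(u_i)$ for at least half of the $i$. For uniform $u$, its own trace fails this condition with probability at most $e^{-t/8}$. A fixed word lies in $E(u)$ with probability at most $(W+1)^t2^tW^{-4t}\le e^{-t}$. For small $\rho$, an edit ball of radius $\rho r$ has at most $e^{t/2}$ elements. Markov's inequality over $u$ finishes the proof.
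\end{proof}

\subsection{Landmarks}

Fix $\kappa<\kappa_2<\kappa_1<1$ with $\kappa(1+\delta)>1$, and apply Lemma~\ref{lem:templates} with an exponent larger than $\kappa_1$. We use three scales:
\begin{gather*}
r_0=KL,\qquad r_1=(\log L)^2,\qquad r_2=\alpha\log L,\qquad w_i=\lceil2r_i/p\rceil,\qquad G_i=\lceil4w_i/p\rceil,\\
R_0=n,\qquad R_1=2G_0,\qquad R_2=2r_1^2,\qquad G=G_2,\qquad k=\Lambda r_2 .
\end{gather*}
Here $K$ and $\Lambda$ are large constants, and $\alpha$ is then chosen small. We write $\varepsilon_i$ for any quantity that is $O(R_ie^{-\Omega(r_i)})$. Thus $\varepsilon_0+\varepsilon_1=o(1/L)$ and $\varepsilon_2=L^{-\Omega(1)}=o(R_2^{-2})$.

Let $R_i\le j\le n-r_i$, or $0\le j\le n-r_0$ when $i=0$. Put $u=X[j+1..j+r_i]$. The \emph{rivals} of $j$ at level $i$ are the zero word and the words $X[j'+1..j'+w_i]$ with $\max(0,j-R_i)\le j'\le j-w_i$. The \emph{template} of $j$ is $E(u)$ for $i=0$. For $i=1,2$ it is the intersection of $E(u,v)$ over the rivals $v$. Call $j$ \emph{$i$-good} if Lemma~\ref{lem:templates} separates $u$ from every rival.

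The rivals are determined by $X[1..j]$. Hence, with high probability, every position is $0$-good, and
\begin{equation}\label{eq:good}
\P\big(j\text{ is not $i$-good}\mid X[1..j]\big)\le2^{-\kappa_1r_i}\qquad(i=1,2).
\end{equation}
Over all strings there are only $2^{O(L)}$ possible triples of templates $(E_0,E_1,E_2)$. The algorithm tries all of them.

Given a triple, we search a trace $y$ as follows. At level $i$, an index $t$ is a \emph{strong match} if $y[t+1..t+r_i]\in E_i$. It is a \emph{weak match} if this word is within $\rho r_i$ edits of $E_i$. Put $t_{-1}=w_{-1}=0$. Let $t_i$ be the first weak match at or after $t_{i-1}$, capped at $t_{i-1}+R_i$. Level $i$ \emph{succeeds} if
\[
t_{i-1}+w_{i-1}\le t_i<t_{i-1}+R_i\quad\text{and some }t\in[t_i,t_i+w_i]\text{ is a strong match.}
\]
The search ends at $\tau=\max_i(t_i+r_i)$, a stopping time for the trace.

Let $N(j)$ be the number of survivors in $X[1..j]$. Success can be observed in the trace, and the next lemma shows that it certifies a fixed location in the source.

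\begin{lemma}\label{lem:pin}
Fix any $X$ and any triple. There are deterministic $j_0\le j_1\le j_2\le\infty$ such that, outside an event of probability $\varepsilon_0+\dots+\varepsilon_i$, success of levels $0,\dots,i$ implies $t_i\le N(j_i)\le t_i+w_i$.
\end{lemma}

\begin{proof}
Let $D_j$ be the edit distance from $E_i$ to the first $r_i$ survivors of $X[j+1..j+w_i]$, padded with zeros if necessary. (If $E_i$ is empty there is nothing to prove.) One deletion changes $D_j$ by at most $2$. Put $j_{-1}=0$, and let $j_i$ be the first $j\ge j_{i-1}$ with $\E D_j\le\rho r_i/2$.

Consider the range $[j_{i-1},j_{i-1}+4R_i/p]$. Outside an event of probability $\varepsilon_i$, it contains $2R_i$ survivors, no padding is needed in it, and $|D_j-\E D_j|<\rho r_i/2$ throughout it.

Suppose that levels $0,\dots,i$ succeed. By induction, $t_{i-1}\le N(j_{i-1})\le t_{i-1}+w_{i-1}\le t_i$. So the strong match is at $N(j)$ for some $j$ in the range. Since $D_j=0$, we get $j_i\le j$, and thus $N(j_i)\le t_i+w_i$. Also $D_{j_i}\le\rho r_i$, so $N(j_i)$ is a weak match at or after $t_{i-1}$. Hence $t_i\le N(j_i)$.
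\end{proof}

Call a word $v$ \emph{aperiodic} if there is no $1\le d\le4G$ with $v_i=v_{i+d}$ for all valid $i$. A position $s_2\le n-k$ is a \emph{site} if
\begin{itemize}
\item $s_2$ is $2$-good and $X[s_2+5G+1..s_2+k-5G]$ is aperiodic, and
\item there is a $1$-good $s_1\ge R_1$ with $G_1\le s_2-s_1\le R_2/2$.
\end{itemize}

\begin{lemma}\label{lem:complete}
Suppose that every position is $0$-good. Let $s_2$ be a site and put $s_0=s_1-G_0$. Search with the templates of $s_0,s_1,s_2$. Outside an event of probability $\varepsilon_0+\dots+\varepsilon_i$, levels $0,\dots,i$ succeed and $N(s_i-w_i)<t_i\le N(s_i)$.
\end{lemma}

\begin{proof}
By goodness, outside an event of probability $\varepsilon_i$, the index $N(s_i)$ is a strong match and no rival position $j'$ gives a weak match at $N(j')$. For $i\ge1$ we have $s_i-s_{i-1}+w_{i-1}<R_i$. By induction, the rival positions therefore account for all indices from $t_{i-1}$ to $N(s_i-w_i)$, and the cap is not reached. Both facts are immediate for $i=0$. So $N(s_i-w_i)<t_i\le N(s_i)\le t_i+w_i$.

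For $i\ge1$, the interval $(s_{i-1},s_i-w_i]$ has length at least $3w_{i-1}/p$. It contains $w_{i-1}$ survivors except with probability $\varepsilon_{i-1}$. This gives $t_i\ge t_{i-1}+w_{i-1}$.
\end{proof}

\begin{lemma}\label{lem:gaps}
An interval of length $\ell$ in $[R_1,n-k]$ contains no site with probability at most $2^{-\kappa(\ell-R_2)}$. Each position in $[2R_1,n-k]$ is a site with probability $1-L^{-\Omega(1)}$.
\end{lemma}

\begin{proof}
A uniform word of length $\ell$ fails to be aperiodic with probability at most $4G\,2^{4G-\ell}$. Together with \eqref{eq:good}, this gives the second claim.

Call $(s,s+k]$ \emph{fertile} if some $2$-good $s'\in\{s,s+r_2,\dots,s+k-r_2\}$ has $X[s'+5G+1..s+k-5G]$ aperiodic. Suppose it is not. Let $s'$ be the first $2$-good position in this list, or $s+k$ if there is none. All earlier positions in the list are not good, and the stated word is not aperiodic. Summing over $s'$, the probability of this given $X[1..s]$ is at most
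\[
\sum_{s'}2^{-\kappa_1(s'-s)}\cdot4G\,2^{14G-(s+k-s')}\le2^{-\kappa_2k},
\]
provided $\Lambda$ is large.

Call $(s,s+r_1^2]$ \emph{barren} unless there are a $1$-good $s'\in\{s,s+r_1,\dots\}$ and a fertile interval inside $(s'+G_1,s+r_1^2]$. An interval that is not barren contains a site. Sum over the first $1$-good $s'$, and tile the remainder by intervals of length $k$. The probability of being barren given $X[1..s]$ is at most
\[
(r_1+1)\,2^{-\kappa_2(r_1^2-G_1-k)}\le2^{-\kappa r_1^2}.
\]
Barrenness is determined by $X[1..s+r_1^2]$, so these bounds multiply over consecutive intervals.
\end{proof}

\subsection{Measuring the distances between landmarks}

\subsubsection*{Algorithm}

\begin{enumerate}
\item[\textbf{Set-up:}] Take $T=(1+\delta)T^\star$ traces. Reserve $L^{1.9}$ of them for training. Put $m=0.1\log L$.

\item Search the training traces with every triple. Keep a triple if level $0$ or $1$ fails in at most an $L^{-0.8}$ fraction of them, and some level fails in at most an $R_2^{-2}$ fraction.

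\item For each kept triple, form the empirical law of the $m$ trace bits after $\tau$. By linear programming, find a law on source words of length $Cm$, with $C$ a large constant, whose first $m$ trace bits match it to within $2^{-m}/2$. Let $\hat\nu$ be the law of its first $k$ bits, and let $v$ be a most likely word under $\hat\nu$.

\item Call the triple a \emph{landmark} if the \emph{core} $v[2G+1..k-2G]$ is aperiodic. If the core occurs in $v'\in\{0,1\}^k$ after exactly $o$ bits, then $o$ is unique, and we put $f(v')=2G-o$. Otherwise put $f(v')=0$. The \emph{bias} of the landmark is $\beta=\sum_{v'}\hat\nu(v')f(v')$. Add an \emph{origin} landmark with $\tau=\beta=0$.

\item The \emph{rough distance} from one landmark to another is the median of $(\tau'-\tau)/p$ over the training traces. Build a chain from the origin. At each step move to the landmark at the smallest rough distance that is at least $L^{0.7}$, stopping when there is none. Link every other landmark to a chain element whose rough distance to it is less than $L^{0.7}$ in modulus.

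\item For each chain step and each link, use the remaining traces. Clip $\tau'-\tau$ to within $L^{0.6}$ of $p$ times the rough distance. Average, divide by $p$, subtract $\beta'-\beta$, and round to the nearest integer.

\item Add these integers along the path from the origin to get a position $\hat a$ for each landmark. Write its word $v$ in positions $\hat a+1,\dots,\hat a+k$, ignoring any beyond $n$. Write $?$ in all unfilled positions.
\end{enumerate}

If a step cannot be carried out, the algorithm fails. There are $n^{O(1)}$ triples, so the running time is polynomial.

\subsubsection*{Analysis}

Let $S$ be the source position of the $\tau$th survivor. It is a stopping time for the sequence of deletions.

\begin{lemma}\label{lem:train}
With high probability, every landmark has an integer \emph{anchor} $a\in[0,n]$ such that the following hold. Probabilities in (b) refer to a fresh trace.
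\begin{enumerate}
\item[(a)] The origin has anchor $0$. Every other landmark has $v=X[a+1..a+k]$.
\item[(b)] There is a stopping time $\bar S=a+O(R_2)$ with $\P(N(\bar S)\ne\tau)=O(L^{-0.8})$ and $\E\bar S=a+\beta+o(1)$.
\item[(c)] Every site is within $3G$ of an anchor.
\item[(d)] Each rough distance is within $(|a'-a|+L)^{0.55}$ of $a'-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff bounds, the following hold for a given triple except with probability $e^{-\Omega(L^{1.1})}$, and hence hold for all triples with high probability. If the triple is kept, its true failure probabilities are at most twice the thresholds in Step 1. If they are at most half the thresholds, it is kept. Each empirical probability in Step 2 is accurate to $L^{-0.4}$.

Given $S$, the bits after $\tau$ form a trace of the suffix of $X$ after $S$. So the law of $X[S+1..S+Cm]$ is feasible in Step 2. Let $\nu$ be the law of $X[S+1..S+k]$. For small $\alpha$, Lemma~\ref{lem:prefix} gives $\|\hat\nu-\nu\|_1=L^{-\Omega(1)}$.

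Consider a kept triple. By Lemma~\ref{lem:pin}, $|\tau-N(j_1)|\le2R_2$ with probability $1-O(L^{-0.8})$, and $|\tau-N(j_2)|\le w_2$ with probability $1-O(R_2^{-2})$. Chernoff bounds for the survivors near $j_1$ and $j_2$ give
\[
\P(|S-j_1|>5R_2/p)=O(L^{-0.8}),\qquad\P(|S-j_2|>G)=O(R_2^{-2}).
\]
In particular, $j_1-j_2=O(R_2)$. Also $\nu(v)=\Omega(1/G)$, which is much larger than $R_2^{-2}$. So $v=X[a+1..a+k]$ for some $a$ within $G$ of $j_2$. An aperiodic core contains a $1$, so $a\le n$ for a landmark. This proves (a).

Let $\bar S$ be $S$ clipped to $[a-C'R_2,a+C'R_2]$, with $C'$ a large constant. It equals $S$ with probability $1-O(L^{-0.8})$. When $|S-j_2|\le G$, the core occurs in $X[S+1..S+k]$ after $2G+a-S$ bits, so $f$ takes the value $S-a$. Hence $\E\bar S-a-\beta=O(1/R_2)+O(G\|\hat\nu-\nu\|_1)=o(1)$. This proves (b).

By Lemma~\ref{lem:complete}, the triple of a site $s_2$ is kept and has $|S-s_2|\le G$ with probability $1-o(1)$. So $|a-s_2|\le3G$. Its core contains $X[s_2+5G+1..s_2+k-5G]$ and is therefore aperiodic. This proves (c).

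Finally, with probability $1-o(1)$ we have $\tau'-\tau=N(j_2')-N(j_2)+O(w_2)$, and this is $p(j_2'-j_2)+O((|j_2'-j_2|+L)^{0.52})$. Here $j_2=0$ for the origin. The median obeys the same bound except with probability $e^{-\Omega(L^{1.9})}$. A union bound over pairs proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:train}. By Lemma~\ref{lem:gaps}, we may also assume that every interval of length $C''L$ in $[0,n]$ contains a site, for a constant $C''$.

By (c) and (d), anchors increase along the chain in steps of length $O(L)$. Moreover, a step from $a$ to $a+\ell$ implies that
\begin{equation}\label{eq:empty}
[a+2L^{0.7},\,a+\ell-L^{0.7}]\text{ contains no site.}
\end{equation}
The links of Step 4 exist. Indeed, take the last chain element whose rough distance to a given landmark exceeds $-L^{0.7}$. If that distance were at least $L^{0.7}$, then by (d) the next chain element would qualify too.

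Consider a measurement between anchors $a,a'$ with $\ell=|a'-a|=O(L)$. Put $Z=N(\bar S')-N(\bar S)$. The process $N(j)-pj$ is a martingale, so optional stopping gives
\[
\E Z=p(a'-a+\beta'-\beta)+o(1).
\]
Also $Z=N(a')-N(a)+O(R_2)$, so $Z$ has variance at most $(\sqrt{pq\ell}+O(R_2))^2$. The probability that $Z$ leaves the clipping interval is $e^{-\Omega(L^{0.2})}$, and $\tau'-\tau=Z$ with probability $1-O(L^{-0.8})$. Hence the clipped variable has mean $\E Z+o(1)$, variance at most $pq\ell+O(L^{0.6})$, and range $2L^{0.6}$.

Rounding is wrong only if the average is at least $p/2-o(1)$ from its mean. The traces in Step 5 are fresh, so Bernstein's inequality bounds the probability of this by
\begin{equation}\label{eq:error}
2\exp\Big(-\frac{(1-o(1))\,Tp}{8q(\ell+O(L^{0.6}))}\Big).
\end{equation}

For a link, this is $e^{-\Omega(L^{1.3})}$, so all $n^{O(1)}$ links are correct with high probability. The $O(L)$ chain steps starting before $R_1$ each fail with probability $n^{-\Omega(1)}$. For the other steps, each pair $(a,\ell)$ occurs at most once. It can occur only on the event \eqref{eq:empty}, which has probability at most $2^{-\kappa\ell+o(L)}$ by Lemma~\ref{lem:gaps}. Multiply by \eqref{eq:error}, sum over $a\le n$ and $\ell=O(L)$, and apply \eqref{eq:amgm}. The probability that any of these steps is wrong is at most
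\[
n^{1-\sqrt{\kappa(1+\delta)}+o(1)}=o(1).
\]

Thus $\hat a=a$ for every landmark, and all written bits are correct. By (c), position $s+\lfloor k/2\rfloor$ is written whenever $s$ is a site. The second claim of Lemma~\ref{lem:gaps} and Markov's inequality bound the number of symbols $?$ by $nL^{-c}$.
\end{proof}

\section{Lower bound for Hamming distance approximation}

Put $\ell=\lfloor L/2\rfloor$, and assume that $T=(1-\delta)T^\star$. For $\beta\in\{0,1\}$ let $Q_\beta=\Bin(\ell+\beta,p)$. Let $\gamma$ be one minus the total variation distance between $Q_0^{\otimes T}$ and $Q_1^{\otimes T}$.

\begin{lemma}\label{lem:overlap}
We have $\gamma\ge n^{-(1-\delta)/2-o(1)}$.
\end{lemma}

\begin{proof}
Let $Q=\Bin(\ell,p+p/(2\ell))$. A Taylor expansion gives $\E_Q\ln(Q/Q_0)=(1+o(1))p/(8q\ell)$. Next,
\[
\frac{Q_0(j)}{Q_1(j)}=1+\xi,\qquad\xi=\frac{(\ell+1)p-j}{(\ell+1)q}.
\]
Under $Q$ we have $\E\xi\sim p/(2q\ell)$, $\E\xi^2\sim p/(q\ell)$ and $\E\xi^3=o(1/\ell)$. Since $\ln(1+\xi)\le\xi-\xi^2/2+\xi^3/3$, it follows that $\E_Q\ln(Q/Q_1)\le(1+o(1))p/(8q\ell)$.

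Both log-likelihood ratios have variance $O(1/\ell)$ under $Q$. For the second one, use that $1+\xi\ge1/(\ell+1)$ and that $\xi<-1/2$ is exponentially unlikely. By Chebyshev's inequality, on a set of $Q^{\otimes T}$-probability $1-o(1)$, both $T$-fold ratios are at most
\[
\exp\big((1+o(1))Tp/(8q\ell)\big)=n^{(1-\delta)/2+o(1)}.
\]
Sum $\min(Q_0^{\otimes T},Q_1^{\otimes T})$ over this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a maximal $0$-run \emph{special} if its length is $\ell$ or $\ell+1$. Write $Q_\beta^{\otimes T}=\gamma F+(1-\gamma)F_\beta$ for probability laws $F,F_0,F_1$. Declare each special run \emph{hidden} with probability $\gamma$, independently. Let $\mathcal G$ consist of the string obtained by shortening every special run to length $\ell$, the set of hidden runs, and the lengths of the special runs that are not hidden.

The traces can be generated from $\mathcal G$ alone, by drawing the survivor counts of each special run from $F$ or $F_\beta$. So $\widehat X$ and $X$ are independent given $\mathcal G$. Given $\mathcal G$, the hidden lengths are uniform subject to their known sum. Permuting them uniformly at random thus produces a conditionally independent copy $X'$ of $X$.

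Write $s,s',\hat s$ for the $\pm1$ versions of $X,X',\widehat X$. By Cauchy--Schwarz,
\[
\E\Big(\sum_i\hat s_is_i\Big)^2\le\sum_{i,j}\E\big|\E[s_is_j\mid\mathcal G]\big|\le n\Big(\sum_{i,j}\E[s_is_js'_is'_j]\Big)^{1/2}.
\]
It suffices to show that the last sum is $o(n^2)$.

Call $i$ \emph{safe} if setting $X_i=0$ puts it in a run shorter than $\ell$. This has probability $1-O(\ell2^{-\ell})$. For safe $i$, let $i'$ be the position to which the permutation moves bit $i$. Flipping $X_i$ changes no special run. It is therefore a measure-preserving involution on the event that $i$ is safe, and it changes $X'$ only at $i'$. It reverses the sign of $s_is_js'_is'_j$ unless $j=i$ or $i'\in\{i,j\}$. Hence
\[
\frac1n\sum_j\E[s_is_js'_is'_j]\le\frac2n+O(\ell2^{-\ell})+\P(i\text{ is safe and }i'=i).
\]

Fix $\varepsilon>0$ and $i\in[\varepsilon n,(1-\varepsilon)n]$. On each side of $i$, the expected number of hidden runs of each length is $\Theta(n2^{-\ell}\gamma)$. By Lemma~\ref{lem:overlap}, this is at least $n^{\delta/2-o(1)}$. The indicators of their starting points are $O(\ell)$-dependent, so these four counts concentrate by Chebyshev's inequality.

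Given the counts, the number of longer hidden runs that the permutation places before $i$ is hypergeometric, with variance tending to infinity. It takes any prescribed value with probability $o(1)$. The event $i'=i$ prescribes this value, so it has probability $o(1)$, uniformly in $i$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Conclusion}

For a random string, Hamming approximation is strictly harder than edit-distance approximation and strictly easier than exact reconstruction. To first order, it costs as much as measuring all runs of length $\frac12\log n$ when their endpoints are given.

Our result is asymptotic, and the constants coming from Theorem~\ref{thm:few} are enormous. A practical algorithm near the threshold would be valuable. It would also be interesting to find the width of the transition, and the threshold for channels that also insert and substitute bits.

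\begin{thebibliography}{99}\footnotesize
\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor. Reconstructing strings from random traces. \emph{SODA}, 2004.
\bibitem{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
\bibitem{Cha} Z.~Chase. New lower bounds for trace reconstruction. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2021.
\bibitem{CP} Z.~Chase and Y.~Peres. Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454, 2021.
\bibitem{CDL21} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. \emph{SODA}, 2021.
\bibitem{CDL22} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha. Near-optimal average-case approximate trace reconstruction from few traces. \emph{SODA}, 2022.
\bibitem{DRRS} S.~Davies, M.~Z. R\'acz, C.~Rashtchian, and B.~G. Schiffer. Approximate trace reconstruction. arXiv:2012.06713, 2020.
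\bibitem{DOS} A.~De, R.~O'Donnell, and R.~A. Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{Ann. Appl. Probab.}, 2019.
\bibitem{HL} N.~Holden and R.~Lyons. Lower bounds for trace reconstruction. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{HPPZ} N.~Holden, R.~Pemantle, Y.~Peres, and A.~Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783.
\bibitem{JP} R.~Jeong and F.~Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.
\bibitem{MPV} A.~McGregor, E.~Price, and S.~Vorotnikova. Trace reconstruction revisited. \emph{ESA}, 2014.
\bibitem{NP} F.~Nazarov and Y.~Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. \emph{STOC}, 2017.
\bibitem{OAI} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \url{github.com/openai/math}, September 2026.
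\bibitem{PZ} Y.~Peres and A.~Zhai. Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. \emph{FOCS}, 2017.
\bibitem{Rub} I.~Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. \emph{ICALP}, 2023.
\end{thebibliography}

\end{document}
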